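# Mixability without Exp-Concavity: Regret in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixable and exp-concave losses both allow constant regret against finitely many experts, and mixability is often viewed as exp-concavity in the wrong coordinates. For an exp-concave loss with predictions in $\mathbb R^d$, the regret against *all* constant predictions is $O(d\log T)$, regardless of the outcome space and of any Lipschitz constant. We ask what remains of this guarantee when the loss is only mixable, and show that the worst-case minimax regret is $T^{1-\tilde\Theta(1/d)}$. Every mixable loss with $d$-dimensional predictions has regret $O(T^{d/(d+1)}\log^2(dT))$, and there are bounded ones with regret $T^{1-O(\log d/d)}$. The regret can be polynomial already for $d=3$. On independent data, by contrast, every such loss has excess risk $O(d\log^2T/T)$. Mixability therefore retains the statistical guarantee of exp-concavity up to a logarithm, but suffers from a curse of dimensionality in sequential prediction.

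## 1. Introduction

How quickly a learner can catch up with the best prediction depends on the curvature of the loss. Two notions of curvature are standard. Mixability gives the Aggregating Algorithm constant regret against finitely many experts (Vovk, 1995), and the stronger condition of exp-concavity does the same for weighted averaging (Kivinen and Warmuth, 1999). Exp-concavity depends on how predictions are parameterized, while mixability does not. Van Erven (2012) suggested that, under suitable conditions, this is the only difference. Kamalaruban, Williamson and Zhang (2015) confirmed it for binary proper losses, by constructing link functions that make a $\beta$-mixable loss $\beta$-exp-concave. For more classes they gave an approximate construction.

One of their motivations is that exp-concavity also handles infinitely many experts. If the loss is $\beta$-exp-concave on a convex body in $\mathbb R^d$, the regret against all constant predictions is at most $\frac d\beta(1+\ln(T+1))$ (Hazan, Agarwal and Kale, 2007). On independent data the excess risk is of order $d\log T/T$, with high probability for bounded losses (Mehta, 2017). The number of outcomes and the Lipschitz constant play no role. If mixability were exp-concavity in other coordinates, these bounds would hold for every mixable loss with $d$-dimensional predictions.

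The known arguments for mixable losses need more information. One can re-parameterize by the exponentiated loss vector, but then the number of outcomes replaces $d$. One can discretize the predictions, but then a Lipschitz constant enters. Paris (2021) obtains logarithmic regret and fast rates for geodesically exp-concave losses, which are mixable, under a lower curvature bound. We know of no published regret bound for general mixable losses in terms of $d$ alone.

This paper determines which of the two guarantees carries over. The statistical one does, up to a logarithm (Theorem 3). The sequential one does not. Dimension alone does ensure sublinear regret, but the worst-case exponent tends to one with $d$, and we determine its distance from one up to a factor $O(\log d)$ (Theorem 2). The lower bound concerns every learner, so no link function or substitution function can avoid it.

Section 2 fixes the setting. Section 3 states the results, describes the learner and the hard losses, and draws a consequence for link functions. Section 4 lists what remains open. Appendix A treats infinite outcome spaces, and Appendix B contains the proofs.

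## 2. Preliminaries and Background

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, and $\mathbf 1$ for the all-ones vector. Inequalities between vectors are coordinate-wise, and $u$ *dominates* $u'$ if $u\le u'$. For compact $C\subset\mathbb R^n$, $\min C$ is the set of points of $C$ dominated by no other point of $C$. Every point of $C$ is dominated by a point of $\min C$. We put $E(u)=(e^{-u_1},\dots,e^{-u_n})$.

For binary words, $y\preceq z$ means that $y$ is a prefix of $z$, and $y\prec z$ that it is a proper prefix. Two words are *incomparable* if neither is a prefix of the other.

The $s$-dimensional Hausdorff measure is $\mathcal H^s$. Lipschitz maps preserve $\mathcal H^s$-null sets. We use one consequence of Eilenberg's inequality (Federer, 1969, 2.10.25): if $\mathcal H^{d+1}(P)=0$ and $g:\mathbb R^n\to\mathbb R$ is Lipschitz, then
$$\mathcal H^{d}(P\cap\{g=\eta\})=0\quad\text{for almost every }\eta\in\mathbb R.\tag{1}$$

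### 2.2 Loss Functions

A loss with outcome space $[n]$ and prediction space $\mathcal V$ is a map $\ell:\mathcal V\to[0,\infty]^n$, with partial losses $\ell_y$. We assume that no partial loss is identically infinite. Let
$$F_\ell=\{x\in\mathbb R^n:\ 0\le x\le E(\ell(v))\text{ for some }v\in\mathcal V\}.$$
The loss is *1-mixable* if $F_\ell$ is convex, and *$\beta$-mixable* if $\beta\ell$ is 1-mixable. It is *$\beta$-exp-concave* if $\mathcal V$ is convex and every $e^{-\beta\ell_y}$ is concave. We take $\beta=1$ throughout. For general $\beta$ all bounds are divided by $\beta$.

**Definition 1.** For $d\ge1$, let $\mathcal M_d$ be the class of 1-mixable losses, with any finite number of outcomes, for which $E(\ell(\mathcal V))$ is compact and $\mathcal H^{d+1}$-null.

The main example is a 1-mixable loss on a compact subset of $\mathbb R^d$, or of a $d$-dimensional Riemannian manifold, with every $e^{-\ell_y}$ Lipschitz. The Lipschitz constants may be arbitrarily large. The condition only excludes parameterizations such as space-filling curves, for which $d$ would have no meaning.

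### 2.3 Game of Prediction

In each round $t=1,\dots,T$ the learner chooses $v_t\in\mathcal V$ and then sees an outcome $y_t$. The *minimax regret* is
$$R_T(\ell)=\inf_{\text{learner}}\ \sup_{y_1,\dots,y_T}\Big(\sum_{t=1}^T\ell_{y_t}(v_t)-\inf_{v\in\mathcal V}\sum_{t=1}^T\ell_{y_t}(v)\Big).$$

We use the Aggregating Algorithm in the following form (Vovk, 1995, 2001). Let $F_\ell$ be closed and convex. Suppose that in round $t$ each expert $j$ announces a vector $u^{j,t}$ with $E(u^{j,t})\in F_\ell$. Then, for any prior $\mu$ on the experts, the learner can ensure
$$\sum_t\ell_{y_t}(v_t)\le-\ln\int\exp\Big(-\sum_tu^{j,t}_{y_t}\Big)\,d\mu(j).\tag{2}$$

## 3. Mixable Losses in Fixed Dimension

The following is our main result.

**Theorem 2.**

(a) *For all $d\ge1$, $T\ge2$ and $\ell\in\mathcal M_d$,*
$$R_T(\ell)\le17\,T^{1-\frac1{d+1}}\ln^2\big((d+1)T\big).$$

(b) *Let $d\ge3$, $J=\lfloor(d-1)/2\rfloor$ and*
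$$\kappa_d=\frac{J-4/5}{J+10+2\log_2J}=1-O\Big(\frac{\log d}{d}\Big).$$
*For every sufficiently large $T$ there is a loss $\ell\in\mathcal M_d$ on $\mathcal V=[0,1]^d$, with Lipschitz partial losses taking values in $[0,\ln2]$, such that $R_T(\ell)\ge T^{\kappa_d}$.*

In particular $\kappa_3=1/55$. The loss in (b) has to depend on $T$, because a fixed mixable loss with $n$ outcomes has regret $O(n\log T)$. Appendix A gives a single loss, with countably many outcomes, that is hard for all large $T$.

The difficulty disappears when the outcomes are independent and identically distributed.

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. For $\ell\in\mathcal M_d$ and $T\ge2d$ there is a rule $\hat v=\hat v(Y_1,\dots,Y_T)$ such that, for every distribution $p$ on the outcomes and every $\delta\in(0,1)$, with probability at least $1-\delta$ over an i.i.d. sample from $p$,*
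$$p\cdot\ell(\hat v)-\inf_{v\in\mathcal V}p\cdot\ell(v)\le c_0\,\frac{\big(d\ln T+\ln(1/\delta)\big)\ln T}{T}.$$

### 3.1 Geometric approach to the upper bounds

Call a nonempty compact convex set $C\subset\mathbb R^n$ *$d$-thin* if $\mathcal H^{d+1}(\min C)=0$. Such a set may have full dimension $n$. Nevertheless, upper bounds on its coordinates behave like convex constraints in $\mathbb R^d$. Relations of this kind between dimension and Helly numbers are classical in abstract convexity (van de Vel, 1993).

**Lemma 4.** *Let $C$ be $d$-thin, $d\ge0$, and consider constraints $u_i\le c_i$ on some of the coordinates. If every $d+1$ or fewer of them can be satisfied in $C$, then all of them can be satisfied simultaneously in $C$.*

This lemma first lets us reduce to bounded losses.

**Lemma 5.** *Let $\ell\in\mathcal M_d$, $T\ge2$ and $M=\ln((d+1)T)$. There is a $d$-thin set $C$ such that:*

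1. *each coordinate varies by at most $M$ on $C$;*
2. *$E(C)$ is a convex subset of $F_\ell$;*
3. *for each $v\in\mathcal V$, some $u\in C$ satisfies $u\le\ell(v)+\frac2T\mathbf 1$.*

Theorem 3 then follows by sample compression (Littlestone and Warmuth, 1986). By Lemma 4, a near-minimizer of the empirical loss is determined by $d$ observations and $d$ rounded numbers.

For sequential prediction we use the *cutting game* on $C$ with margin $\gamma>0$. In each move the learner names a point $x\in C$ and the adversary names a coordinate $y$. Only the points $u\in C$ with $u_y\le x_y-\gamma$ survive the move. The learner wins when no point has survived all moves.

**Proposition 6.** *Let $d\ge0$ and $b\ge1$. Let $C$ be $d$-thin, with each coordinate varying by at most $b-d$. Then the learner can win the cutting game with margin $d+1$ in at most $(2+5b\ln b)^d$ moves.*

The learner's first move separates the survivors from some point $o\in C$. The survivors are then removed in thin layers, starting with the one nearest to $o$. On each layer, a linear correction that varies little across the layer makes every coordinate decrease towards $o$. This pushes the minimal points onto a level set, and so lowers their dimension by one.

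Theorem 2(a) follows by aggregating experts that guess when to make a move, as in Ben-David, Pál and Shalev-Shwartz (2009).

### 3.2 Combinatorial approach to the lower bound

The hard losses force the learner to guess a long binary word one letter at a time. Let $N_k$ be the set of nonempty binary words of length at most $k$.

**Definition 7.** A *$(k,B,d)$-system* is a finite family of vectors in $[0,B]^{N_k}$, called *tokens*, such that:

- **(S1)** $t(w0)+t(w1)\ge2$ for every token $t$ and every word $w$ with $0\le|w|<k$;
- **(S2)** for every $\sigma\in\{0,1\}^k$, some token $t_\sigma$ vanishes on all nonempty prefixes of $\sigma$;
- **(S3)** every convex combination of tokens is dominated by a convex combination of at most $d+1$ tokens.

Condition (S3) supplies both mixability and low dimension. It was suggested by mergeable summaries of data streams, in which opposing counts cancel (Misra and Gries, 1982; Agarwal et al., 2013).

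**Proposition 8.** *Given a $(k,B,d)$-system with $d\ge1$, there is a loss $\ell\in\mathcal M_d$ on $[0,1]^d$, with Lipschitz partial losses in $[0,\ln2]$, such that $R_T(\ell)\ge k/(2B)$ for all $T\ge k$.*

We therefore want systems with $k$ much larger than $B$. Distances in a binary tree give a starting point.

**Lemma 9.** *For every integer $W\ge1$ there is a $(W,2W,1)$-system.*

The main step multiplies $k$ by a large factor and $B$ by a small power of that factor, at the cost of two dimensions.

**Proposition 10.** *Let $0<\theta\le1$ and $A=16/\theta$, and let $L\ge1$ be an integer. If there is a $(k,B,d)$-system with $B\ge A^{2L}$, then there is a $(2^{L-1}k,\ 2\cdot3^{\theta L}B,\ d+2)$-system.*

The construction stacks $2^{L-1}$ levels of copies of the given system. A mixture could involve many copies, so we arrange that any such mixture can be improved. Two tokens on different branches can be replaced by tokens at the branching point. Two tokens on one branch can usually be replaced by a single token between them. This second replacement moves a small mass down the tree and a much larger mass up, which is what allows the range to grow so slowly.

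Now fix $J\ge1$ and take $\theta=1/(2J)$, $A=32J$ and $W=A^{2L}$. Lemma 9 and $J$ applications of Proposition 10 give a $(k_L,B_L,2J+1)$-system with
$$k_L=2^{(L-1)J}A^{2L},\qquad B_L=2^{J+1}3^{L/2}A^{2L}.\tag{3}$$
The factor $A^{2L}$ is paid only once, while the gain is repeated $J$ times. This yields Theorem 2(b).

### 3.3 Link functions

A link function leaves the attainable loss vectors unchanged. We allow much more: a surrogate of any dimension, which need only be convex and need only reproduce the loss vectors approximately.

Let $\tilde\ell$ be a loss with finite convex partial losses on a convex subset of $\mathbb R^m$. Call it an *$\epsilon$-surrogate* for $\ell$ if, for each loss vector $u$ of either loss, the other has a loss vector dominating $u+\epsilon\mathbf 1$.

**Corollary 11.** *Every $\epsilon$-surrogate for the loss in Theorem 2(b) has dimension*
$$m\ge\frac{T^{\kappa_d}-1-2\epsilon T}{\ln T}.$$

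Exp-concave losses are convex. Hence no fixed number of extra dimensions suffices to make all mixable losses on $[0,1]^3$ exp-concave, however small the exp-concavity constant is allowed to be.

## 4. Conclusions

For losses with $d$-dimensional predictions, the comparison between the two notions of curvature depends on the data.

- On independent data, mixability and exp-concavity both give excess risk $\tilde O(d/T)$.
- On individual sequences, exp-concavity gives regret $O(d\log T)$. For mixability and $d\ge3$, the worst-case regret lies between $T^{1-O(\log d/d)}$ and $\tilde O(T^{1-1/(d+1)})$.

We have not determined the exact exponent, and we have no polynomial lower bound for $d\le2$. The upper bounds make no claim of computational efficiency. The hard losses have very many outcomes and very large Lipschitz constants, as they must, since a moderate bound on either would give small regret.

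## Appendix A. Games with Infinite Outcome Space

The definitions of mixability and regret make sense for any outcome space.

**Corollary 12.** *Consider 1-mixable losses on a cube, with an arbitrary outcome space and with each partial loss Lipschitz.*

(a) *Every such loss on $[0,1]^d$ satisfies the bound of Theorem 2(a).*

(b) *For $d\ge3$ there is such a loss on $[0,1]^{d+1}$, with countably many outcomes and values in $[0,\ln4]$, for which $R_T(\ell)\ge T^{\kappa_d}$ for all sufficiently large $T$.*

**Proof.** (a) A strategy assigns a point of the cube to each history, so the strategies form a compact product space. For a finite set of outcomes, consider the strategies that meet the bound on all sequences from that set. They form a closed set, which is nonempty by Theorem 2(a). These sets have the finite intersection property, so some strategy belongs to all of them.

(b) For each $L\ge1$ take the system (3), with outcome set $Y_L$. Let $u^L:[0,1]^d\to[0,B_L]^{Y_L}$ be the map from the proof of Proposition 8, and put $h^L=\mathbf 1-u^L/B_L$. The outcome space is the disjoint union of the $Y_L$.

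For $s\in[0,1]$, let $\lambda(s)$ be the distance from $s$ to $\{0,1,\frac12,\frac13,\dots\}$. Its maximum on $I_L=[\frac1{L+1},\frac1L]$ is $\lambda_L=\frac1{2L(L+1)}$. For $s\in I_L$ define
$$e^{-\ell_y(s,v)}=\begin{cases}\frac12+\lambda(s)\,h^L_y(v)&y\in Y_L,\\[2pt] \frac12-\lambda(s)&y\notin Y_L,\end{cases}$$
and put $e^{-\ell_y(0,v)}=\frac12$. Each partial loss is Lipschitz, with values in $[0,\ln4]$.

To check mixability, mix $(s,v)$ and $(s',v')$ with weights $\mu$ and $1-\mu$. Put $a=\mu\lambda(s)$ and $a'=(1-\mu)\lambda(s')$, and assume $a\ge a'$. We need a prediction whose exponentiated loss vector is at least the mixture. If $s$ and $s'$ lie in the same $I_L$, then (S3) provides one in $I_L$ with $\lambda=a+a'$. Otherwise take $v$, together with a point in the interval of $s$ where $\lambda=a-a'$. This works because all $h^L_y$ lie in $[0,1]$.

Now use the adversary of Proposition 8 on $Y_L$. On every outcome played, the comparator attains $e^{-\ell_y}=\frac12+\lambda_L$, which is the largest possible value. In each of the first $k_L$ rounds the learner attains at most $\frac12+\lambda_L(1-1/B_L)$. Hence $R_T(\ell)\ge\lambda_Lk_L/B_L$ for $T\ge k_L$. The proof of Theorem 2(b) shows that, for $T<k_{L+1}$, the ratio $k_L/B_L$ exceeds $T^{\kappa_d}$ by a factor exponential in $L$. This absorbs $\lambda_L$. ∎

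## Appendix B. Proofs

**Proof (Lemma 4).** Suppose not, and let $I$ index a minimal infeasible set of constraints. Then $|I|\ge d+2$. For each $i\in I$ choose $u^i\in C$ satisfying all constraints in $I\setminus\{i\}$. By compactness, the constraints $u_i\le c_i+\delta$, $i\in I$, are still infeasible for some $\delta>0$.

Fix $j\in I$, and take any $t_i\in(c_i,c_i+\delta)$ for $i\in I\setminus\{j\}$. Minimize $u_j$ over $u\in C$ subject to $u_i\le t_i$ for these $i$. The point $u^j$ is feasible, and there is a minimizer $u\in\min C$. It satisfies $u_j>c_j+\delta$.

If $u_i<t_i$ for some $i$, a small step towards $u^i$ would preserve the constraints and decrease $u_j$. So $u_i=t_i$ for all $i\in I\setminus\{j\}$. Thus a projection of $\min C$ onto $d+1$ coordinates contains an open box, contradicting $\mathcal H^{d+1}(\min C)=0$. ∎

**Proof (Lemma 5).** The maximal points of $F=F_\ell$ lie in $E(\ell(\mathcal V))$, so $-F$ is $d$-thin. Let $\bar x_y=\max_{x\in F}x_y>0$. Any $d+1$ or fewer of the constraints $x_y\ge\bar x_y/(d+1)$ can be met in $F$, by averaging maximizers. Lemma 4 gives $x^\circ\in F$ with $x^\circ\ge\bar x/(d+1)$.

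Let $F'=\{x\in F:x\ge e^{-M}\bar x\}$ and $C=E^{-1}(F')$. Then $C$ is compact and has properties 1 and 2. A weighted geometric mean of points of $F'$ lies between $e^{-M}\bar x$ and the corresponding arithmetic mean, so it belongs to $F'$. Hence $C$ is convex. Maximal points of $F'$ are maximal in $F$, and $E^{-1}$ is Lipschitz on $F'$, so $C$ is $d$-thin.

Finally, $(1-\frac1T)E(\ell(v))+\frac1Tx^\circ\in F'$ and $-\ln(1-\frac1T)\le\frac2T$. This gives property 3. ∎

**Proof (Proposition 6).** We use induction on $d$, with $b$ fixed. For $d=0$, Lemma 4 gives a point that minimizes all coordinates at once, and naming it wins in one move. Let $d\ge1$.

*The first move.* Define
$$c_y=\sup_{o\in C}\ \min\{u_y:u\in C,\ u\le o+\mathbf 1\}.$$
Given coordinates $y_0,\dots,y_d$, start from any $u^{-1}\in C$ and successively choose $u^j\in C$ with $u^j\le u^{j-1}+\mathbf 1$ and $u^j_{y_j}\le c_{y_j}$. Then $u^d_{y_j}\le c_{y_j}+d$ for all $j$. By Lemma 4, some $x\in C$ satisfies $x\le c+d\mathbf 1$. The learner names this point.

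If the adversary names $y$, every survivor has $u_y\le c_y-1$. By the definition of $c_y$, there is $o\in C$ such that no survivor dominates $o+\mathbf 1$. If there are survivors, they form a compact convex set, which we separate from $\{u:u\le o+\mathbf 1\}$. This gives a probability vector $w$ such that
$$N(u):=w\cdot(u-o)\ge1\quad\text{for every survivor }u.$$
Also $N\le b$ on $C$.

*A phase.* Suppose some points have survived so far. They form the set $C\cap\{g\le0\}$, where $g(u)$ is the maximum of $u_y-x_y+d+1$ over the past moves $(x,y)$. The function $g$ is convex, nondecreasing and Lipschitz. Let $r\in[1,b]$ be the minimum of $N$ over the survivors, and let $\epsilon=r/(4b)$.

By compactness, $N\ge r-\epsilon$ on $C\cap\{g\le\eta\}$ for all small $\eta>0$. By (1), we can choose such an $\eta$ with $\mathcal H^d(\min C\cap\{g=\eta\})=0$. Put
$$Q=\{u\in C:\ g(u)\le\eta,\ N(u)\le r+\epsilon\},\qquad\Phi(u)=u+\frac{2b}{r}N(u)\,\mathbf 1.$$
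On $Q$ the correction $\frac{2b}{r}N$ varies by at most $1$ and is at least $\frac32b$. It follows that each coordinate varies by at most $b-(d-1)$ on $\Phi(Q)$. It also follows that $\Phi(o)=o$ is strictly below $\Phi(u)$ in every coordinate, for all $u\in Q$.

Let $u\in Q$ be such that $\Phi(u)$ is minimal in $\Phi(Q)$. Since $g$ and $N$ are nondecreasing, any other point of $C$ dominating $u$ would lie in $Q$ and have a smaller image. So $u\in\min C$. Moreover $g(u)=\eta$, since otherwise a small step towards $o$ would stay in $Q$ and decrease $\Phi$. Hence
$$\min\Phi(Q)\subset\Phi(\min C\cap\{g=\eta\}).$$
As $\Phi$ is affine, $\Phi(Q)$ is $(d-1)$-thin.

The learner now follows the inductive strategy for $\Phi(Q)$ with margin $d$, naming $x\in Q$ whenever that strategy names $\Phi(x)$. If $u\in Q$ satisfies $u_y\le x_y-(d+1)$, then $\Phi(u)_y\le\Phi(x)_y-d$. So after at most $(2+5b\ln b)^{d-1}$ moves no point of $Q$ survives, and the phase ends.

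*Counting.* Each phase multiplies $r$ by at least $1+\frac1{4b}\ge e^{1/(5b)}$, and $1\le r\le b$. There are therefore at most $1+5b\ln b$ phases. Together with the first move, this gives at most $(2+5b\ln b)^d$ moves. ∎

**Proof (Theorem 2(a)).** Take $C$ and $M$ from Lemma 5. At an additive cost of $2$, it suffices to compete with the points of $C$. Put
$$s=T^{1/(d+1)},\qquad\gamma=\frac{14M\ln T}{s}.$$
If $\gamma\ge M$, a fixed prediction dominating a point of $C$ has regret at most $2+\gamma T$.

Otherwise $s>14\ln T>9$. Let
$$b=\frac{s}{7\ln s}=\frac{2(d+1)M}{\gamma}>2(d+1).$$
After rescaling $C$ by $(d+1)/\gamma$, its coordinates vary by at most $b/2\le b-d$. Also $2+5b\ln b\le2+\frac57s\le s$. By Proposition 6, some strategy wins the cutting game on $C$ with margin $\gamma$ within $K=\lfloor s^d\rfloor$ moves.

For each $S\subset[T]$ with $|S|<K$, define an expert as follows. It announces the strategy's current point. After each round $t\in S$, it passes $y_t$ to the strategy as the adversary's reply. If the game has ended, it announces an arbitrary point of $C$. There are at most $T^K$ experts.

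Fix $u\in C$ and an outcome sequence. Build $S$ round by round, including $t$ exactly when the current point $x$ satisfies $u_{y_t}\le x_{y_t}-\gamma$. The point $u$ survives all these moves, so $|S|<K$. The corresponding expert loses at most $\gamma T+KM$ more than $u$. By (2) with the uniform prior, in both cases
$$R_T(\ell)\le2+\gamma T+s^d(M+\ln T)\le2+14M^2s^d+2Ms^d\le17M^2s^d,$$
where we used $M\ge\ln4$. ∎

**Proof (Theorem 3).** Take $C$ and $M$ from Lemma 5, and let $\bar u$ minimize the empirical loss over $C$. Round each $\bar u_y$ up to a number $c_y$ on the grid $\{\min_{u\in C}u_y+jM/T:0\le j\le T\}$.

For a set $I$ of outcomes, let $u^I$ minimize $\sum_yu_y$ over $\{u\in C:u_y\le c_y\text{ for }y\in I\}$. The minimizer is unique, because the image of this set under $E$ is convex and $-\sum_y\ln x_y$ is strictly convex. Let $\hat u=u^{I_0}$, where $I_0$ is the set of observed outcomes. Output $\hat v$ with $\ell(\hat v)\le\hat u$.

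*Compression.* We claim that $\hat u=u^I$ for some $I\subset I_0$ with $|I|\le d$. Otherwise there is $\rho<\sum_y\hat u_y$ such that any $d$ or fewer of the constraints indexed by $I_0$ are compatible with $\sum_yu_y\le\rho$. Without this last constraint, all of them are satisfied by $\hat u$. Lemma 4, applied to the $d$-thin set $\{(u,\sum_yu_y):u\in C\}$, now contradicts the definition of $\hat u$.

So $\hat u$ is one of at most $(T+1)^{2d}$ candidates. Each candidate is specified by at most $d$ sample indices and their grid indices, and is independent of the remaining observations.

*Concentration.* This step is the usual passage from mixability to a Bernstein condition (van Erven et al., 2015; Mehta, 2017). Let $u^*$ minimize $p\cdot u$ over $C$. For fixed $u\in C$ put $Z=u_Y-u^*_Y$, so that $|Z|\le M$. Convexity of $E(C)$ and first-order optimality give $\mathbb Ee^{-Z}\le1$. Since $z+e^{-z}-1\ge z^2/(2+M)$ for $z\le M$, we obtain $\mathbb EZ^2\le(2+M)\mathbb EZ$.

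Apply Bernstein's inequality to each candidate on its at least $T/2$ remaining observations, and take a union bound. With probability at least $1-\delta$, every candidate satisfies
$$\mathbb EZ\le2\bar Z+c_1M\,\frac{2d\ln(T+1)+\ln(1/\delta)}{T}.$$
Here $\bar Z$ is the mean over those observations and $c_1$ is an absolute constant.

For $\hat u$, the sum of $Z$ over the whole sample is at most $M$, by the rounding. Removing at most $d$ terms gives $\bar Z\le2(d+1)M/T$. The theorem follows from property 3 of Lemma 5 and $M\le2\ln T$. ∎

**Proof (Proposition 8).** Fix a Lipschitz map $\mu$ from $[0,1]^{d-1}$ onto the probability vectors with $d$ entries. For each tuple of tokens $(t_0,\dots,t_d)$, consider the two maps $w\mapsto t_0$ and $w\mapsto\sum_{j=1}^d\mu_j(w)t_j$. List all these pairs one after another, and interpolate linearly between consecutive maps using one further coordinate. This gives a Lipschitz map $u$ from $[0,1]^d$ into the convex hull of the tokens. Its image contains every convex combination of at most $d+1$ tokens.

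Take $N_k$ as the outcome space, and define
$$\ell_y(v)=-\ln\Big(1-\frac{u_y(v)}{2B}\Big).$$
Since $E(\ell(v))=\mathbf 1-u(v)/(2B)$, condition (S3) shows that $F_\ell$ is convex. So $\ell\in\mathcal M_d$.

Let $y_0$ be the empty word. In round $t\le k$, condition (S1) lets the adversary choose $y_t\in\{y_{t-1}0,\,y_{t-1}1\}$ with $u_{y_t}(v_t)\ge1$. The learner then loses at least $1/(2B)$. After round $k$ the adversary repeats $y_k$. By (S2), some prediction has zero loss on the whole sequence. ∎

**Proof (Lemma 9).** For each word $z$ with $0\le|z|\le W$, let $t_z(e)$ be the distance in the binary tree from $z$ to the subtree rooted at $e$. These values lie in $[0,2W]$, and (S2) is immediate. The subtrees at $w0$ and $w1$ are at distance $2$, which gives (S1).

For (S3), consider the convex combinations $\sum_z\mu_zt_z$ that dominate a given one. Choose one minimizing $\sum_z\mu_z|z|^2$. Along any path in the tree, $z\mapsto t_z(e)$ is convex and $z\mapsto|z|^2$ is strictly convex.

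Suppose two words in the support were at distance at least $2$. We could move small masses from both to a vertex between them, in the proportion that preserves the mean position on the path. This would increase no coordinate and would decrease $\sum_z\mu_z|z|^2$. So the words in the support are pairwise adjacent, and there are at most two. ∎

**Proof (Proposition 10).**

*Step 1: the tokens.* Call the integers $0,\dots,2^L$ *positions*. Let $\nu(x)$ be the exponent of $2$ in $x$, with $\nu(0)=L$. For a position $x$ and an odd position $i>x$, put
$$\omega(x)=\sum_{r=0}^{x-1}3^{\nu(r)},\qquad D(x,i)=\begin{cases}A^{\nu(x)}&i<x+2^{\nu(x)},\\ A^{2L-\nu(x)}&i>x+2^{\nu(x)}.\end{cases}$$
The number $x+2^{\nu(x)}$ is even, so the cases are exhaustive. Note that $1\le A^{\nu(x)}\le D(x,i)\le A^{2L-\nu(x)}\le B$.

Let $k'=2^{L-1}k$. A word $y\in N_{k'}$ has the odd position $i(y)=2\lceil|y|/k\rceil-1$. For incomparable $y$ and $z$, let $a(y,z)$ be the position of the shortest prefix of $y$ that is not a prefix of $z$.

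An *address* is a word $z$, possibly empty, whose length is a multiple of $k$ and at most $k'$. There are two kinds of new token:

- an *outer* token $[z]$ for each address $z$, with position $x=2|z|/k$;
- an *inner* token $[z,t]$ for each address with $|z|<k'$ and each old token $t$, with position $x=2|z|/k+1$.

A token $\tau$ with address $z$ and position $x$ takes the values
$$\tau(y)=\begin{cases}0&y\preceq z,\\ 2B\,\big(\omega(x)-\omega(a(y,z))\big)^\theta&y\text{ and }z\text{ incomparable},\\ D(x,i(y))&z\prec y,\ i(y)>x,\\ t(e)&\tau=[z,t],\ y=ze,\ 1\le|e|\le k.\end{cases}$$
In the second case $1\le a(y,z)<x$. Since
$$\sum_{0<r<2^j}3^{\nu(r)}=3^j-2^j,\tag{4}$$
the value in that case lies in $[2B,\ 2\cdot3^{\theta L}B]$. So the tokens have the required range.

The outer tokens with $|z|=k'$ give (S2). For (S1), the words $w0$ and $w1$ either both fall in the fourth case, where the old (S1) applies, or neither does. Suppose neither does. If one is a prefix of $z$, the other is incomparable with $z$ and has value at least $2B\ge2$. Otherwise both have value at least $1$.

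It remains to prove (S3).

*Step 2: tokens on different branches.* Let $\tau$ and $\tau'$ have incomparable addresses $z$ and $z'$. There are an address $z_0$ and distinct $\sigma,\sigma'\in\{0,1\}^k$ with $z_0\sigma\preceq z$ and $z_0\sigma'\preceq z'$. We claim that
$$\tau+\tau'\ \ge\ [z_0,t_\sigma]+[z_0,t_{\sigma'}],\tag{5}$$
with strict inequality in some coordinate. Consider a word $y$.

- If $y\preceq z_0$, the right side is zero.
- If $y$ is incomparable with $z_0$, all four tokens have the same value of $a$. The two on the right have smaller positions, and so smaller values.
- If $y=z_0e$ with $1\le|e|\le k$, then either $e\preceq\sigma$ and $t_\sigma(e)=0$, or $\tau(y)\ge2B>t_\sigma(e)$. The same holds for $\tau'$ and $\sigma'$. The inequality is strict at $e=\sigma'$.
- If $y$ is a longer extension of $z_0$, it is incomparable with $z$ or with $z'$. The left side is then at least $2B$, and the right side is at most $2B$.

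*Step 3: tokens on one branch.* Call positions $x<x'$ *split* if some position $p$ strictly between them has $\nu(p)>\min\{\nu(x),\nu(x')\}$. Let $\tau$ and $\tau'$ have addresses $z\preceq z'$ and split positions $x<x'$.

Choose $p\in(x,x')$ with $\nu(p)$ maximal. Then $p$ is even and $\nu(p)<L$. The positions $p\pm2^{\nu(p)}$ have larger $\nu$ than $p$, so
$$p-2^{\nu(p)}\le x<p<x'\le p+2^{\nu(p)}.\tag{6}$$
Between two positions with the same $\nu<L$ there is one with larger $\nu$. Hence $\nu(p)\ne\nu(x)$, and one of the following holds:
$$\text{(i)}\ \ \nu(x)<\nu(p),\qquad\qquad\text{(ii)}\ \ \nu(x')<\nu(p)<\nu(x).$$

Let $z_p$ be the prefix of $z'$ of length $pk/2$. It extends $z$, and the token $\pi=[z_p]$ has position $p$. Put
$$j=\max\{1,\nu(x)-\nu(p)\},\qquad\lambda=2A^{-j},\qquad\rho=4^{-j}.$$
Since $A=16/\theta$, we have $\lambda\le\theta\rho/2<1$. We claim that
$$\lambda\tau+\tau'\ \ge\ (1+\lambda)\pi,\tag{7}$$
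with strict inequality in some coordinate. At words $y\preceq z_p$ the right side is zero. Two kinds of word remain.

*Words incomparable with $z_p$.* Let $a=a(y,z_p)=a(y,z')<p$ and $\varphi(s)=\max\{s,0\}^\theta$. Put
$$s_1=\omega(x)-\omega(a),\qquad s_2=\omega(p)-\omega(a),\qquad s_3=\omega(x')-\omega(a).$$
Then $\pi(y)=2B\varphi(s_2)$ and $\tau'(y)=2B\varphi(s_3)$. Also $\tau(y)\ge2B\varphi(s_1)$: equality holds if $a<x$, and the right side is zero otherwise.

By (4) and (6),
$$s_2-s_1\le3^{\nu(x)}+3^{\nu(p)}\le4^j3^{\nu(p)},\qquad s_3-s_2\ge3^{\nu(p)}.$$
So $s_3-s_2\ge\rho(s_2-s_1)$. Rescale so that $s_2=1$, and let $h=\min\{1,1-s_1\}$. Then
$$\varphi(s_2)-\varphi(s_1)\le h,\qquad\varphi(s_3)-\varphi(s_2)\ge(1+\rho h)^\theta-1\ge\tfrac12\theta\rho h\ge\lambda h.$$
This proves (7) at $y$.

*Proper extensions of $z_p$.* Here $i=i(y)>p$, so $\tau(y)=D(x,i)$ and $\pi(y)=D(p,i)$.

- In case (i), $x+2^{\nu(x)}\le p<i$. Hence $\tau(y)=A^{2L-\nu(x)}\ge A\pi(y)$, and $\lambda\tau(y)\ge2\pi(y)$.
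- In case (ii) with $i<p+2^{\nu(p)}$, we have $\tau(y)\ge A^{\nu(x)}=A^j\pi(y)$. Again $\lambda\tau(y)\ge2\pi(y)$.
- In case (ii) with $i>p+2^{\nu(p)}$, the inequalities (6) and $\nu(x')<\nu(p)$ give $x'+2^{\nu(x')}\le p+2^{\nu(p)}<i$. So either $y$ is incomparable with $z'$ and $\tau'(y)\ge2B$, or $\tau'(y)=A^{2L-\nu(x')}$. In both situations $\tau'(y)\ge2\pi(y)$.

Since $\lambda<1$ and $\pi(y)>0$, inequality (7) is strict at these words. Such words exist because $p<2^L$.

*Step 4: counting.* It suffices to prove (S3) for a minimal point of the convex hull of the new tokens. Write such a point as a convex combination with positive weights. Neither (5) nor (7) can apply to two of its tokens, since exchanging a small mass would give a smaller point. So the addresses are pairwise comparable, and no two positions are split.

At most one of the positions is odd, because two distinct odd positions are split. There are also at most three distinct positions. Indeed, suppose $x_1<x_2<x_3<x_4$. The pair $(x_1,x_3)$ forces $\nu(x_2)\le\nu(x_3)$, and the pair $(x_2,x_4)$ forces the reverse inequality. Then $\nu(x_2)=\nu(x_3)<L$, so $(x_2,x_3)$ is split, a contradiction.

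The combination thus consists either of at most three outer tokens, or of at most two outer tokens together with inner tokens $[z,t]$ sharing one address. These inner tokens agree outside the words $ze$, $e\in N_k$. By the old (S3), their combination is dominated by a combination of at most $d+1$ tokens of the form $[z,t]$. Hence $d+3$ tokens suffice. ∎

**Proof (Theorem 2(b)).** Since $2J+1\le d$, the system (3) is a $(k_L,B_L,d)$-system. For large $T$, choose $L$ with $k_L\le T<k_{L+1}$. Proposition 8 gives a loss with
$$R_T(\ell)\ge\frac{k_L}{2B_L}=2^{-2J-2}\cdot2^{L(J-\frac12\log_23)}.$$
On the other hand, $\log_2T\le(L+1)(J+10+2\log_2J)$, so $T^{\kappa_d}\le2^{(L+1)(J-4/5)}$. Since $\frac12\log_23<\frac45$, the ratio of the first bound to the second grows exponentially in $L$. ∎

**Proof (Corollary 11).** We use the shrinking argument of Blum and Kalai (1999). For each of the finitely many outcome sequences of length $T$, take a best prediction $v^*$ and a point $\tilde v^*$ with $\tilde\ell(\tilde v^*)\le\ell(v^*)+\epsilon\mathbf 1$. Let $K$ be the convex hull of these points. By convexity, $\tilde\ell\le(1+\epsilon)\mathbf 1$ on $K$.

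Let each $\tilde v\in K$ be an expert announcing $\tilde\ell(\tilde v)+\epsilon\mathbf 1$, whose image under $E$ lies in $F_\ell$. Use the uniform prior on $K$ within its affine hull. The set $(1-\frac1T)\tilde v^*+\frac1TK$ has prior mass at least $T^{-m}$, and on it $\tilde\ell\le\ell(v^*)+(\epsilon+\frac1T)\mathbf 1$. By (2),
$$T^{\kappa_d}\le R_T(\ell)\le m\ln T+1+2\epsilon T.\qquad∎$$
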